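# How Wise Can a Crowd without Recall Be?

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the Bayesian without Recall model of Rahimian and Jadbabaie, agents repeatedly guess an unknown state from a fresh private signal and their neighbors' latest guesses. We ask how far the choice of a directed network can reduce the long-run probability that at least half of the $n$ agents are wrong. With two states, and every signal having probability at least $q$, this probability is always at least $q^{n^2/8+O(n)}$. An explicit network attains $q^{n^2/8-O(n\log n)}$ for binary symmetric signals with error rate $q\le 0.45$. For identical agents with three states and three signals, the answer depends on how an agent resolves two conflicting reports. If one action beats both others, the optimal error is $\exp(-\Theta(n^2))$. If the actions strictly beat one another cyclically, and the unreported state is always strictly least likely, it is $\exp(-2^{\Theta(n)})$. An arbitrarily small perturbation of the plurality rule can therefore make the optimal error doubly exponentially small.

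## I. INTRODUCTION & BACKGROUND

A group can judge more reliably than any of its members. By Condorcet's jury theorem, the majority of $n$ independent voters, each with a fixed advantage over chance, is wrong with probability exponentially small in $n$. Discussion before the vote has two opposite effects. It correlates the voters' mistakes, and it lets old evidence survive in their opinions. When the voters remember nothing, the network of who listens to whom is the only memory that the group has.

Rahimian and Jadbabaie [1] model such voters as *Bayesian without Recall* (BWR). In every period an agent applies Bayes rule as if each neighbor's last action reflected a single private signal. For two states they derive a weighted majority rule and characterize its equilibria. They also observe that if consensus is an equilibrium, then a wrong consensus has positive probability. The framework is developed further in [2], and related naive inference by agents who act once, in sequence, is studied in [3], [4].

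Mossel, Neeman and Tamuz [5] analyze a vote that follows majority or plurality dynamics, and Kanoria and Montanari [6] bound the error of aggregating short messages on trees. In both settings each agent receives at most one signal, so with bounded likelihood ratios the error cannot fall below $e^{-O(n)}$. With a stream of signals, the relevant limit comes from hypothesis testing with finite memory [7]–[9]. The best long-run error of a machine with $M$ states is exponentially small in $M$ [8]. A profile of $n$ actions can take exponentially many values, so this limit leaves room for an error that is doubly exponentially small in $n$.

### A. Motivation & Contributions

The mislearning result of [1] does not say where, between these two scales, the best BWR network lies. Optimal finite-memory machines do not answer the question, because BWR agents cannot be programmed. Their rule is dictated by their signals and utilities, and only the edges can be chosen. We prove three results about the long-run probability that at least half of the agents are wrong.

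1. **A quadratic barrier.** For two states, and all signal probabilities at least $q$, the error is at least $q^{n^2/8+O(n)}$ on every network, even with heterogeneous agents. The same bound holds for identical agents and any number of states when some action is a Condorcet winner (Section II-B).
2. **A matching network.** For binary symmetric signals with error rate $q\le0.45$, a network with logarithmic in-degrees attains the constant $1/8$.
3. **A dichotomy for three states.** For identical agents with a regular three-signal channel (Section IV), the optimal error is either $\exp(-\Theta(n^2))$ or $\exp(-2^{\Theta(n)})$. Three inequalities between likelihoods decide which.

To our knowledge, no error below $e^{-O(n)}$ was previously known for BWR agents who exchange guesses, and neither was any limit stronger than the finite-memory one.

Several ingredients are borrowed. The lower bound uses the alternative between contagion and a cohesive set, familiar from Morris [10]. Circuits have been embedded in majority automata [11] and in networks of fully rational agents [12], and the rock–paper–scissors operation with constants is known to be functionally complete [13]. Revising a verdict only after a long run of agreeing observations goes back to Cover [7]. Our handling of divided groups follows the three-valued logic used for metastable circuits [14]. The difficulty particular to our setting is that the network has no stubborn agents and no control over its initial profile, and every agent consults a random signal in every period.

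### B. Brief Overview & Organization of Paper

Section II describes the model. Section III gives the lower bound and the matching network, and Section IV treats three states. Section V lists what remains open. Appendices A to D contain the complete proofs.

## II. THE BWR MODEL AND ITS LONG-RUN ERROR

### A. Signals and Action Updates

The state $\theta$ belongs to a finite set $\Theta$ with at least two elements. Agent $i\in[n]$ observes a set $\mathcal N(i)\subseteq[n]\setminus\{i\}$ of neighbors, which may be empty. She has a full-support prior $\nu_i$ and receives signals $s_{i,0},s_{i,1},\dots$ from a finite set, with law $\ell_i(\cdot\mid\theta)$. Given $\theta$, all signals are independent. Throughout,
$$\ell_i(s\mid\theta)\ge q>0\qquad\text{for all } i,s,\theta .$$

An action is a guess of the state, rewarded if correct. Thus $a_{i,0}$ maximizes $\nu_i(\hat\theta)\ell_i(s_{i,0}\mid\hat\theta)$ over $\hat\theta$. Write $\pi_j(a\mid\theta)=\mathbb P_\theta\{a_{j,0}=a\}$. So that every observed action can be interpreted, we assume that these probabilities are positive. The BWR update is
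$$a_{i,t}=\arg\max_{\hat\theta\in\Theta}\ \nu_i(\hat\theta)\,\ell_i(s_{i,t}\mid\hat\theta)\prod_{j\in\mathcal N(i)}\pi_j(a_{j,t-1}\mid\hat\theta),\qquad t\ge1. \tag{1}$$
Ties are broken by a fixed order on $\Theta$, common to all agents. For $\Theta=\{\pm1\}$ this is the weighted majority dynamics of [1, Eqs. (6)–(7)].

### B. Identical Agents

We call the agents *identical* if they have uniform priors, the signal set $\Theta$, and a common *channel* $\ell$ satisfying $\ell(a\mid a)>\ell(a\mid\theta)$ for all $\theta\ne a$. They then play their signals at time zero, so $\pi_j=\ell$.

An agent's *reports* are her own signal and her neighbors' last actions. By (1), given the multiset $\mathcal M$ of her reports, she plays the state $F(\mathcal M)$ with the highest *score*
$$\sum_{x\in\mathcal M}\log\ell(x\mid\hat\theta).$$
Scores are additive and the tie-breaking order is fixed, so
$$F(\mathcal M)=F(\mathcal M')=a\quad\Longrightarrow\quad F(\mathcal M+\mathcal M')=a. \tag{2}$$
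We say that $a$ *beats* $b$ if $F(\{a,b\})=a$. An action that beats all others is a *Condorcet winner*.

### C. Long-Run Error

For a given network, define
$$\varepsilon_k=\max_{\theta\in\Theta}\ \limsup_{t\to\infty}\ \mathbb P_\theta\{a_{i,t}\neq\theta\text{ for at least }k\text{ agents }i\},\qquad \varepsilon=\varepsilon_{\lceil n/2\rceil}.$$
For identical agents with a given channel, let $\varepsilon^*(n)$ be the minimum of $\varepsilon$ over all directed networks on $n$ agents. Unless stated otherwise, implied constants may depend on the channel.

If some consensus is absorbing, then $\varepsilon\ge q^n$, because the agents may start at that consensus when it is wrong. The consensus equilibria that learning requires in [1, Section III-B] thus limit the exponent to $O(n)$. A better network must allow some agents to keep dissenting.

## III. TWO STATES AND THE QUADRATIC BARRIER

### A. A Lower Bound for All Networks

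**Theorem 1** (Quadratic Barrier). *Suppose that there are two states, or that the agents are identical and have a Condorcet winner. Then on every network:*

*(i) For each $1\le k\le\lceil n/2\rceil$ there is a state under which, at every time $t\ge n$, at least $k$ agents are wrong with probability at least $q^{\max\{n,\,k(k+1)/2\}}$. In particular, $\varepsilon\ge q^{n^2/8+O(n)}$.*

*(ii) There is an action profile that occurs with probability at least $q^{n(n+1)/2}$ at every time $t\ge n$ and under every state.*

**Proof outline:** Order the agents so that each can be converted by her predecessors together with one signal of her own. If this list reaches $k$ agents, a triangular array of $k(k+1)/2$ misleading signals converts them all. If it stops earlier, the remaining agents can lock one another into an action from time zero. Appendix A gives the details. □

By part (ii), replacing the majority vote with any other function of the current profile cannot make the exponent more than quadratic.

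### B. The Ladder Network

Consider identical agents with $\Theta=\{\pm1\}$, whose signals are wrong with probability $q<1/2$ in either state. Put $p=1-q$. Each agent follows the majority of her reports.

For $n\ge7$, let $L=\lceil\log_2n\rceil$ and $N=n-L-1$, so that $N\ge L$. The *ladder network* consists of ladder agents $1,\dots,N$ and a committee of $L+1$ agents.

- Ladder agent $j$ observes the ladder agents $j-1,j-2,j-4,j-8,\dots$ that have positive index. She also observes an equal number of committee members, chosen arbitrarily.
- Each committee member observes the other $L$ members and the last $L$ ladder agents.

All in-degrees are even and at most $2L$, so no ties occur.

**Theorem 2** (Error of the Ladder). *There is an absolute constant $C$ such that, for binary symmetric signals with any $0<q<1/2$, and all $n\ge7$ and $1\le k\le n$, the ladder network satisfies*
$$\varepsilon_k\le\Big(q^{k^2/2}+(q/p)^{n^2/2}\Big)\,q^{-Cn\log n}.$$

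**Proof outline:** A ladder agent dissents from a unanimous committee only if her signal and all her ladder neighbors do. Tracing this requirement backward in time shows that dissent by agent $j$ needs about $j^2/2$ specified signals. The committee stays unanimous until dissent reaches agent $N$. A correct committee is therefore overturned at rate at most about $q^{n^2/2}$, while any profile is corrected at rate at least about $p^{n^2/2}$. See Appendix B. □

If $q\le0.45$, then $q^3\le p^4$, and hence $(q/p)^{n^2/2}\le q^{n^2/8}$. Theorems 1 and 2 now give the following.

**Corollary 1** (Optimal Majority Error). *For binary symmetric signals with error rate $q\le0.45$,*
$$\varepsilon^*(n)=q^{\,n^2/8+O(n\log n)}.$$
*For $0.45<q<1/2$, we have $\varepsilon^*(n)=\exp(-\Theta(n^2))$.*

**Remark 1** (The number of mistaken agents). For $q\le0.45$ the same network is optimal for a whole range of $k$ at once. If $k\le\lceil n/2\rceil$ and $k/\sqrt{n\log n}\to\infty$, the least possible $\varepsilon_k$ is $q^{(1+o(1))k^2/2}$, and the ladder attains it. By Theorem 1, heterogeneous priors and signals with probabilities at least $q$ cannot improve this exponent.

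## IV. THREE STATES AND CONDORCET CYCLES

Consider identical agents and three states. Call the channel *regular* if, after any two distinct reports, the three scores are distinct and the unreported state has the lowest. The relation "beats" is then a tournament on three actions, so either there is a Condorcet winner or the tournament is cyclic. In the second case the states can be labeled by $\mathbb Z_3$ so that, for every $a$,
$$\ell(a\mid a)\,\ell(a{+}1\mid a)\;>\;\ell(a\mid a{+}1)\,\ell(a{+}1\mid a{+}1)\;>\;\ell(a\mid a{+}2)\,\ell(a{+}1\mid a{+}2). \tag{3}$$
We call (3) a *Condorcet cycle*.

**Theorem 3** (Condorcet Dichotomy). *For identical agents with three states, the following hold as $n\to\infty$.*

*(i) If there is a Condorcet winner, then $\varepsilon^*(n)=\exp(-\Theta(n^2))$.*

*(ii) If there is a Condorcet cycle, then $\varepsilon^*(n)=\exp(-2^{\Theta(n)})$.*

*Every regular channel falls under exactly one of these cases.*

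**Proof outline:** Part (i) follows from Theorem 1 and a network that stores the outcomes of $\Theta(n)$ polls of $\Theta(n)$ agents each. The lower bound on the error in (ii) is a finite-memory argument. Both are in Appendix C.

Appendix D gives the construction for (ii). Under (3), an agent who observes two large unanimous groups of equal size plays the winner of rock–paper–scissors between them. Starting from any profile, this operation eventually produces three groups that are committed to three different actions. These groups supply Boolean negation, and hence a clock with period $T=2^{\Omega(n)}$. The network adopts a verdict after $T$ consecutive polls support it, and keeps it as long as one poll in each period does. □

**Example 1** (Perturbing the Plurality Rule). For $0\le x<0.2$, let the signal equal $\theta$, $\theta+1$ and $\theta+2$ with probabilities $0.6$, $0.2+x$ and $0.2-x$. At $x=0$ the agents follow the plurality rule. The first action in the tie-breaking order is a Condorcet winner, so the optimal error is $\exp(-\Theta(n^2))$. For every $x>0$,
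$$0.6\,(0.2+x)>0.6\,(0.2-x)>(0.2+x)(0.2-x),$$
which is (3). The optimal error is then doubly exponentially small, although for small $x$ the information in each signal has barely changed.

**Remark 2** (Connectivity). Our networks contain agents who observe nobody; the ladder has exactly one. Some such feature is necessary. If identical agents with a Condorcet winner all have neighbors, then consensus on the winner is absorbing and $\varepsilon\ge q^n$. A little heterogeneity restores strong connectivity. Add one agent, with a sufficiently weak signal, who observes everyone and is observed by everyone. Our constructions use only finitely many strict comparisons of scores, so their error bounds still hold for the original $n$ agents.

## V. CONCLUSIONS

With two states and signal probabilities bounded below, a majority of BWR agents can at best match the error exponent of order $n^2$ independent signals. For binary symmetric signals with $q\le0.45$ we found the exact leading constant. With three states, a Condorcet cycle lets identical agents match exponentially many signals.

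These are long-run statements about designed, directed networks, and we make no claim that the ladder or the clock converges quickly. We have not determined the leading constant for $0.45<q<1/2$, or the constant in $2^{\Theta(n)}$. A full classification for irregular channels, for more than three states, and for undirected networks also remains open.

## APPENDIX A
## PROOF OF THEOREM 1: QUADRATIC BARRIER

In each case we define actions $a,b$, a signal $\sigma_i$ for each agent, and a relation "$\mathcal S$ pushes $i$" for sets $\mathcal S\subseteq[n]$. The relation will be preserved when $\mathcal S$ is enlarged, and will have two properties.

- **(P)** If $\mathcal S$ pushes $i$, all of $\mathcal S$ play $b$ at time $t-1$, and $s_{i,t}=\sigma_i$, then $a_{i,t}=b$.
- **(H)** If $\mathcal S$ does not push $i$ and all agents outside $\mathcal S$ play $a$ at time $t-1$, then $a_{i,t}=a$ whatever her signal.

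*Two states.* Let $a=+1$ and $b=-1$, and let $\sigma_i$ minimize $\ell_i(s\mid+1)/\ell_i(s\mid-1)$. Signals that lead to $+1$ at time zero have larger likelihood ratios than signals that lead to $-1$. Hence (1) is nondecreasing in each neighbor's action (see also [1, Lemma 4]), as well as in the likelihood ratio of the agent's own signal. Say that $\mathcal S$ pushes $i$ if she responds with $b$ to the signal $\sigma_i$ and the profile that equals $b$ on $\mathcal S$ and $a$ elsewhere. Monotonicity gives all the required properties.

*Condorcet winner.* Let $a=b=\sigma_i$ be the winner. If at least half of an agent's reports equal $a$, they can be split into pairs $\{a,x\}$ and singletons $\{a\}$, so she plays $a$ by (2). Say that $\mathcal S$ pushes $i$ if
$$|\mathcal N(i)\cap\mathcal S|+1\ge|\mathcal N(i)\setminus\mathcal S|.$$
In the situations of both (P) and (H), at least half of her reports equal $a$.

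Now choose a maximal sequence of distinct agents $i_1,\dots,i_m$, possibly empty, such that $\{i_1,\dots,i_{j-1}\}$ pushes $i_j$ for each $j$. Let $\mathcal S$ be the set of these agents. We use two kinds of events.

Let $H$ be the event that all agents outside $\mathcal S$ play $a$ at time zero. It has probability at least $q^{n-m}$ under every state. By maximality, $\mathcal S$ pushes nobody outside $\mathcal S$. So by (H), on $H$ these agents play $a$ forever.

For $v\le m$ and $t\ge n$, let $P_v$ be the event that, for each $u=1,\dots,v$, the agents $i_1,\dots,i_u$ receive their signals $\sigma_i$ at time $t-v+u$. It has probability at least $q^{v(v+1)/2}$ and is independent of $H$. On $P_v$, induction on $u$ using (P) shows that $i_1,\dots,i_u$ play $b$ at time $t-v+u$. In particular, $i_1,\dots,i_v$ play $b$ at time $t$.

For (i), if $m\ge k$, use $P_k$ and a state $\theta\ne b$. Otherwise $n-m\ge n-k+1\ge k$, and we use $H$ and a state $\theta\ne a$.

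For (ii), on $H\cap P_m$ the profile at time $t$ equals $b$ on $\mathcal S$ and $a$ elsewhere. This event has probability at least $q^{n+m(m-1)/2}\ge q^{n(n+1)/2}$. □

## APPENDIX B
## PROOF OF THEOREM 2: ERROR OF THE LADDER

By symmetry, assume $\theta=+1$.

*Resets.* Say that a *reset* ends at time $t>N$ if:

- for each $u=1,\dots,N$, ladder agents $1,\dots,u$ receive the signal $+1$ at time $t-N-1+u$; and
- all $n$ agents receive $+1$ at time $t$.

Any agent plays $+1$ when her signal and all her ladder neighbors report $+1$. By induction on $u$, a reset makes the whole ladder play $+1$ at time $t-1$. Hence everybody plays $+1$ at time $t$. A reset occupies $N+1$ periods and has probability
$$\varrho=p^{N(N+1)/2+n}\ge p^{n(n+1)/2}.$$

*The cost of dissent.* Let $\mathcal C_j$ be the set of pairs $(d,u)$ such that $0\le d<j$ and $d$ is a sum of exactly $u$ powers of two, with repetitions allowed. It includes $(0,0)$. By repeatedly splitting a power of two in half, we see that $u$ can be any integer from the number of ones in the binary expansion of $d$ up to $d$. Thus $M_j=|\mathcal C_j|$ is nondecreasing in $j$, and
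$$M_j\ge\sum_{d<j}(d+1-L)\ge j^2/2-jL. \tag{4}$$
Let $E_j(t)$ be the event that $s_{j-d,\,t-u}=-1$ for all $(d,u)\in\mathcal C_j$, taken to be empty if any of these times is negative. Its probability is at most $q^{M_j}$.

*Claim. Suppose that everybody plays $+1$ at time $t_0$, the committee plays $+1$ throughout $[t_0,t]$, and ladder agent $j$ plays $-1$ at time $t\ge t_0$. Then $E_j(t)$ holds.*

To see this, suppose that a ladder agent plays $-1$ at a time $t'\in[t_0,t]$. Then $t'>t_0$, and half of her neighbors are committee members who reported $+1$. Therefore her signal at time $t'$ is $-1$, and all her ladder neighbors played $-1$ at time $t'-1\ge t_0$. By induction on $u$, agent $j-d$ plays $-1$ and receives $-1$ at time $t-u$ for every $(d,u)\in\mathcal C_j$. This proves the claim.

*The error bound.* The probability that no reset has ended by time $t$ tends to zero. Otherwise, let $t_0\le t$ be the end of the last reset, and suppose that at least $k$ agents are wrong at time $t$. If the committee and agent $N$ all play $+1$, then each committee member receives at least $L+1$ positive reports out of $2L+1$, and plays $+1$ again. This leaves two cases.

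1. Agent $N$ plays $+1$ throughout $[t_0,t]$. Then so does the committee, and all wrong agents are on the ladder. One of them has index $j\ge k$, so $E_j(t)$ holds.
2. There is a first time $t'\in(t_0,t]$ at which agent $N$ plays $-1$. The committee plays $+1$ throughout $[t_0,t']$, so $E_N(t')$ holds. Moreover, none of the $\lfloor(t-t')/(N+1)\rfloor$ consecutive disjoint windows of length $N+1$ after $t'$ is a reset. These windows are independent of each other and of $E_N(t')$.

Summing over $j$ and $t'$ gives
$$\varepsilon_k\le\sum_{j=k}^Nq^{M_j}+q^{M_N}\sum_{r\ge0}(1-\varrho)^{\lfloor r/(N+1)\rfloor}\le n\,q^{k^2/2-kL}+n\,q^{N^2/2-NL}\,p^{-n(n+1)/2}.$$
The theorem follows because $N^2/2-NL\ge n^2/2-n(2L+1)$, $n\le q^{-L}$ and $p\ge q$. □

## APPENDIX C
## PROOF OF THEOREM 3: POLLS AND LOWER BOUNDS

Define
$$\Lambda=\max_{x,\theta,\theta'}\log\frac{\ell(x\mid\theta)}{\ell(x\mid\theta')},\qquad \delta=\min_{\theta\ne a}\log\frac{\ell(a\mid a)}{\ell(a\mid\theta)}>0.$$
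An agent's own signal changes any difference of scores by at most $\Lambda$.

A *pool* is a set of $R$ agents with no neighbors. Their actions at a given time, which equal their signals, form a *poll*. Polls at different times are independent and identically distributed. A poll is *decisive for $a$* if it gives $a$ a lead of more than $\Lambda$ over every other state. An agent who observes exactly the pool then plays $a$ in the next period.

Under $\theta$, the lead of $\theta$ over $\theta'\neq\theta$ is a sum of $R$ independent bounded variables with mean $D_{KL}(\ell(\cdot\mid\theta)\,\|\,\ell(\cdot\mid\theta'))>0$. By Hoeffding's inequality, there is $\beta>0$ such that, for all large $R$,
$$\mathbb P_\theta\{\text{a poll is not decisive for }\theta\}\le e^{-\beta R}. \tag{5}$$
If $R\delta>\Lambda$, a poll is also decisive for any given action with positive probability.

A *cell* is a set of $B$ agents with a common neighborhood. Distinct cells are disjoint. A cell is *pure*, with value $a$, if all its members play $a$. If $B\delta>\Lambda$, an agent who observes only a pure cell copies its value.

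*Part (i).* The lower bound on $\varepsilon^*(n)$ is Theorem 1. For the upper bound, fix $B>\Lambda/\delta$. Take a pool of size $R=\lfloor n/4\rfloor$ and $K=\lfloor n/(5B)\rfloor$ cells. The first cell observes the pool, and each later cell observes the preceding one. The remaining agents, who number more than $n/2$, observe all $K$ cells.

At any time $t>K$, the $j$th cell that these agents observe is pure with value $\theta$ if the poll at time $t-1-j$ was decisive for $\theta$. Put $\eta=\delta/(2\delta+2\Lambda)$. If at most $\eta K$ of these $K$ polls fail to be decisive for $\theta$, then for each remaining agent the lead of $\theta$ is at least
$$BK\big((1-\eta)\delta-\eta\Lambda\big)-\Lambda=BK\delta/2-\Lambda.$$
This is positive for large $n$. By (5), $\varepsilon\le2^Ke^{-\beta R\eta K}=e^{-\Omega(n^2)}$.

*Lower bound in part (ii).* This is a crude form of the finite-memory bound of [8]. On any network, the profiles form a Markov chain with $M=3^n$ states. The set of possible transitions does not depend on $\theta$, and each has probability at least $q^n$.

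Fix a profile $z$ in a closed communicating class. The chain starts at $z$ with probability at least $q^n$. From any profile in that class, it visits $z$ within $M-1$ steps with probability at least $q^{nM}$. Under every state, each window of $M$ consecutive times therefore contains a time at which the profile equals $z$ with probability at least $q^{n(M+1)}/M$. Choosing a state that at most $n/3$ agents play in $z$ gives
$$\varepsilon\ge3^{-n}q^{\,n(3^n+1)}=\exp(-2^{O(n)}).\qquad\square$$

## APPENDIX D
## PROOF OF THEOREM 3: THE DOUBLY EXPONENTIAL NETWORK

Assume (3). Let $\gamma>0$ be the minimum of $\delta$ and the logarithmic gaps in the six inequalities of (3). Fix a cell size $B>2\Lambda/\gamma$. Fix a pool size $R>\Lambda/\delta$ large enough that a poll is decisive for the true state with probability at least $3/4$. Let $V$ be a cell that observes the pool. We write $U=a$ to mean that the cell $U$ is pure with value $a$.

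### A. Gates and Registers

**Lemma 1** (Cell Rules). *Suppose that an agent observes exactly one or exactly two cells. Whatever her signal:*

*(a) she does not play an action that is absent from the observed cells;*

*(b) if she observes two cells and one of them equals $a$, she does not play $a+1$.*

*Proof.* For (a), let $c$ be the absent action and $x$ a most frequent observed action. Split the observed actions into singletons $\{x\}$ and pairs $\{x,y\}$, where $y\notin\{x,c\}$. There are at least $B/2$ groups, and in each of them $x$ leads $c$ by at least $\gamma$. The total lead exceeds $\Lambda$.

For (b), pair the members of the two cells. In each of $\{a,a\}$, $\{a,a+1\}$ and $\{a,a+2\}$, the state $a$ leads $a+1$ by at least $\gamma$. Again the total lead exceeds $\Lambda$. □

Write $U\circ W$ for a cell that observes the cells $U$ and $W$. By Lemma 1, pure inputs give a pure output, and the operation is commutative with
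$$a\circ a=a,\qquad 0\circ1=0,\qquad1\circ2=1,\qquad2\circ0=2.$$

We also need a way for cells to become pure. Given the previous profile, let $a$ maximize the score of the actions that a cell observes. If all its members receive the signal $a$, they all play $a$. Hence:

**(∗)** *Conditionally on the past, any given $r$ cells are all pure in the next period with probability at least $q^{rB}$.*

The network consists of the pool, the cell $V$, some cells called *registers*, and the cells that update them. Each register $U$ has an update $U'=\Phi$, where $\Phi$ is a formula in $\circ$, of absolutely bounded size, whose leaves are registers or $V$. We realize $\Phi$ as a tree of cells whose root is $U$ itself.

To equalize delays, we insert *copy cells*, each of which observes a single cell. We place one directly above each leaf, and enough others that every leaf in every tree is at the same distance $D\ge2$ from the root. Here $D$ is an absolute constant. By Lemma 1(a), copying preserves both purity and the absence of an action. These are the only properties of inputs used below.

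Fix a residue class of positive times modulo $D$, and call these times *rounds*. The registers in one round are obtained from the registers and $V$ in the preceding round through their formulas. The *poll of a round* is the one to which $V$ responds in that round. Different rounds use disjoint sets of signals. The registers therefore form a Markov chain, and the poll of a round is independent of the register values up to and including that round. The analysis below applies to each residue class separately.

### B. Creating Constants

Introduce three registers with updates
$$X'=X,\qquad Y'=Y\circ(X\circ V),\qquad Z'=Z\circ(Y\circ V).$$
By (∗), $X$ almost surely becomes pure, and it then keeps its value. Lemma 1 is invariant under cyclic shifts of the labels, so we relabel states and actions to make this value $0$.

Almost surely, there are later two consecutive rounds in which $V=0$ and then $V=2$. After the first, $Y$ has been replaced by $Y\circ0$ and contains no $1$. After the second, it has been replaced by $Y\circ2$, which contains neither $1$ nor $0$. So $Y=2$. This value is permanent, because $X\circ V$ never contains a $1$, whatever the composition of $V$.

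The same argument, with $(Y,Z)$ in place of $(X,Y)$, shows that eventually $Z=1$ permanently. In the formulas below, the constants $0$, $2$ and $1$ stand for the registers $X$, $Y$ and $Z$.

### C. Logic and a Clock

Call a cell *binary* if it contains no $2$. Define
$$\neg x=((x\circ2)\circ0)\circ1,\qquad x\wedge y=(x\circ y)\circ1,\qquad x\vee y=\neg(\neg x\wedge\neg y),$$
$$I_1=\neg\neg V,\qquad I_2=(V\circ0)\circ1 .$$
Each formula ends with "$\circ\,1$", so its output is binary for all inputs.

Direct evaluation gives $\neg0=1$, $\neg1=0$ and $\neg2=1$. The connectives therefore have their usual truth tables on pure binary inputs. If $V$ is pure, then $I_a=1$ when $V=a$, and $I_a=0$ otherwise. By Lemma 1, for every binary cell $y$, pure or not,
$$0\wedge y=y\wedge 0=0,\qquad1\vee y=y\vee1=1. \tag{6}$$

For an integer $K\ge1$, set $c_0=1$ and introduce registers $x_j,c_j$ for $1\le j\le K$, with
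$$x_j'=(x_j\wedge\neg c_{j-1})\vee(\neg x_j\wedge c_{j-1}),\qquad c_j'=x_j\wedge c_{j-1}.$$
These registers are binary from one round after the constants settle. By (∗), they almost surely become pure simultaneously in some later round $\tau$. From then on they stay pure and evolve deterministically.

The register $x_j$ flips after each round in which $c_{j-1}=1$, and is otherwise unchanged. So $c_j=1$ after every second such round. By induction on $j$, the rounds in which $c_j=1$ are eventually spaced exactly $2^j$ apart. Put $c=c_K$ and $T=2^K$, and call a round with $c=1$ a *tick*.

### D. The Test

For $a\in\{1,2\}$, introduce registers
$$f_a'=I_a\wedge(f_a\vee c),\qquad g_a'=I_a\vee(g_a\wedge\neg c),$$
$$h_a'=(c\wedge f_a)\vee\big(h_a\wedge(\neg c\vee g_a)\big).$$
Informally, $f_a$ records that all polls since the last tick favored $a$, and $g_a$ records that some poll did. The register $h_a$ holds the verdict on $a$. All three are binary from one round after the constants settle.

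Let $e_a=1$ if $\theta=a$, and $e_a=0$ otherwise. Call the verdict *correct* if $h_1=e_1$ and $h_2=e_2$. When $c=0$, a pure $h_a$ is unchanged, by (6). A correct verdict therefore persists until the update made at the next tick.

Consider consecutive ticks $u$ and $u+T$, and the $T$ polls of rounds $u,\dots,u+T-1$. The updates and (6) give two facts, which hold even if $V$ is not pure in some of these rounds.

1. **If all $T$ polls are decisive for $\theta$, the verdict is correct in round $u+T+1$.** The tick $u$ erases the earlier contents of $f_a$ and $g_a$, so $f_a=g_a=e_a$ in rounds $u+1,\dots,u+T$. At the tick $u+T$, the value $f_a=1$ forces $h_a'=1$, while $f_a=g_a=0$ forces $h_a'=0$.

2. **If at least one of the polls is decisive for $\theta$, a verdict that is correct in round $u+1$ is still correct in round $u+T+1$.** If $e_a=1$, that poll makes $g_a=1$ through round $u+T$, and $h_a=g_a=1$ forces $h_a'=1$. If $e_a=0$, it makes $f_a=0$ through round $u+T$, and $h_a=f_a=0$ forces $h_a'=0$.

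Condition on $\tau$ and on the registers in round $\tau$, so that all later ticks are deterministic. Let $\xi_j$ be the conditional probability that the verdict is not correct in the round following the $j$th of these ticks. The formula for $h_a$ does not involve $V$, so the verdict in round $u+1$ is independent of the polls of rounds $u,u+1,\dots$. Facts 1 and 2 then give, for all large $j$,
$$\xi_{j+1}\le\big(1-(3/4)^T\big)\,\xi_j+4^{-T},\qquad\text{and hence}\qquad\limsup_{j\to\infty}\xi_j\le3^{-T}.$$
Since a correct verdict persists between ticks, the same bound holds for the limit superior over all rounds. The reverse Fatou lemma removes the conditioning.

Finally, introduce an output register with
$$O'=h_1\circ\big((\neg h_2)\circ2\big).$$
The pairs $(h_1,h_2)=(0,0)$, $(1,0)$ and $(0,1)$ give $O'=0$, $1$ and $2$, respectively. So a correct verdict makes $O$ equal to the true state in the next round.

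The construction so far uses $R+O(BK)$ agents. For a sufficiently small constant $\alpha>0$, we can take $K=\lfloor\alpha n\rfloor$ and use fewer than $n/2$ agents when $n$ is large. Let every remaining agent observe only $O$. These agents form a strict majority, and all of them play $\theta$ one period after $O=\theta$. As the bound above holds in each of the $D$ residue classes,
$$\varepsilon^*(n)\le3^{-2^{\lfloor\alpha n\rfloor}}.$$
Together with Appendix C, this proves Theorem 3. □
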